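# Privacy and Extraction with Sequential Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dodis and Yao [DY15] showed that an *expressive* source of randomness allows neither traditional privacy nor deterministic extraction. A non-extractable source need not be expressive, and for general sources they derive from privacy only a "weak" extractor that may fail. Yet every natural non-extractable source they examine is expressive. We explain this phenomenon for *sequential* sources. These emit $\ell$-bit blocks, each drawn from a distribution that an adversary picks from a set determined by the previous blocks. We consider information-theoretic security and extractors that need not be efficient, and prove the following.

- If a sequential source allows encrypting $b$ bits with error $\delta$, then $m$ bits can be deterministically extracted from it with error $6(\ell\, 2^{m-b})^{1/3}+6\cdot 2^{\ell+b}\delta$, however many blocks the key has. The theorem of Bosley and Dodis [BD07] needs $b$ to exceed the logarithm of the whole key length. Our threshold $b\approx\log\ell$ is nearly optimal.
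- If it allows encrypting one bit ($T=1$), or sharing one bit among $T$ parties, with error $\delta$, then $O(T2^{4\ell}\log(1/\varepsilon))$ consecutive runs yield a bit of bias $\varepsilon+O(T^22^{4\ell}\delta)$. Some sources need $2^{\Omega(\ell)}$ runs.
- Consequently, every non-extractable generalized Santha-Vazirani source is expressive, in the sense that rules out bit encryption.
- The first result fails for secret sharing. Already with $\ell=2$, secrets of any length can be shared with arbitrarily small error using a source from which no nearly unbiased bit can be extracted.

**Keywords:** imperfect randomness, expressivity, deterministic extraction, generalized Santha-Vazirani sources, encryption, secret sharing

## 1 Introduction

A source of randomness is a family of distributions, and a scheme that uses the source must be secure under every one of them. If nearly uniform bits can be deterministically extracted from the source, then it suffices for encryption and secret sharing. We study when the converse holds.

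**PRIVACY VERSUS EXTRACTION.** The Santha-Vazirani (SV) source is non-extractable [SV86], and it does not allow encrypting even one bit [MP90,DOPS04]. For general sources the two notions differ: Dodis and Spencer [DS02] constructed a non-extractable source that allows bit encryption. Bosley and Dodis [BD07] found how far this separation goes. If a source of $N$-bit keys allows perfect encryption of $b>\log N+2\log(1/\varepsilon)$ bits, then $\lfloor b-2\log(1/\varepsilon)\rfloor$ bits can be extracted from it with error $\varepsilon$. For $b\le\log N-\log\log N-2$, however, some sources allow perfect encryption of $b$ bits and do not yield even one slightly unbiased bit. Secret sharing is weaker still [DPP06]. Aggarwal [Agg26] recently showed that it does not imply extraction for any secret length.

**EXPRESSIVITY AND WEAK EXTRACTION.** Dodis and Yao [DY15] unified the impossibility results through *expressivity*, the ability of a source to distinguish any two functions that often disagree. They derived expressivity from a simpler property, separability, by hashing. In the contrapositive, even one-bit privacy gives a *weak* extractor. Its output is nearly unbiased, but it may fail, and it is only promised to succeed on uniform input. They also showed that in general this promise cannot be extended to all distributions in the source.

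**WHAT ABOUT NATURAL SOURCES?** Dodis and Yao remark that natural non-extractable sources are all separable, hence expressive, and they verify this case by case. We ask whether there is a structural reason. Does the way in which a source is generated force privacy to imply true extraction?

We consider sources generated one block at a time. After each prefix, an adversary chooses the distribution of the next $\ell$-bit block from a set that may depend arbitrarily on the prefix. We call such sources *sequential*. They include SV sources ($\ell=1$), the block sources of Chor and Goldreich [CG88], and the generalized SV sources of Beigi, Etesami and Gohari [BEG17]. Every source of $N$-bit keys is sequential with a single block of length $N$, so $\ell$ measures how far a source is from being a stream.

**OUR RESULTS IN BRIEF.** We show that the gap between privacy and extraction is controlled by the block length, whatever the key length.

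1. Perfect encryption of $b$ bits yields $b-\log\ell-3\log(1/\varepsilon)-8$ extracted bits with error $\varepsilon$. An encryption error $\delta$ adds at most $6\cdot2^{\ell+b}\delta$.
2. For constant $\ell$, $T$ and $\varepsilon$, encrypting or $T$-sharing a single bit with error $\delta$ yields a bit of bias $\varepsilon+O(\delta)$ from constantly many runs of the source. For generalized SV sources this makes encryption, secret sharing and extraction with vanishing error equivalent.
3. The number of runs must in general be exponential in $\ell$.
4. For $\ell=2$, statistically secure sharing of long secrets does not imply extraction from one run.

### 1.1 Our Results in More Detail

Our starting point is the hashing argument of [DY15], which tests a ciphertext with a random one-bit function $h$. That argument fixes one good $h$. We cannot do so, because the adversary could steer the source toward keys on which this $h$ is useless. Instead, after each prefix we compute the adversary's best advantage against every $h$, and take the degree-one Fourier coefficients of this function of $h$. This gives a vector indexed by ciphertexts. It has bounded $\ell_1$ norm, and it is almost a martingale under all strategies at once, with total drift at most twice the security error (Lemma 1).

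For Result (1), as in [BD07], the extractor outputs a label of the encryption of a fixed message. Bosley and Dodis choose all labels in advance and take a union bound over all keys, which is the origin of their $\log N$. We label a ciphertext only when its coordinate may be about to become large, and we erase the label when the coordinate becomes small again. Each union bound then ranges only over the $2^\ell$ values of the next block. The main work is to show that the errors stay small over arbitrarily many steps (Theorem 1).

For a stream of bits, therefore, encrypting a large constant number of bits with small constant error already forces extraction with small constant error. The counterexample of [BD07], viewed as a single block, shows that the threshold $\log\ell$ is optimal up to an additive $\log\log\ell+O(1)$. Our theorem does not subsume that of [BD07], whose parameters are better once $b$ exceeds $\log N$ sufficiently.

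For Result (2), we turn the same martingale into a real-valued analogue of a weak extractor that succeeds on *every* distribution in the source (Theorem 2). We then amplify it by the betting method of [BEG17,BBEG17] (Theorem 3). Those two works study and characterize extraction from generalized SV sources. Corollary 2 transfers the characterization to privacy.

Results (3) and (4) are Theorems 4 and 5. The latter is a streaming version of Aggarwal's three-key construction and parity argument [Agg26].

## 2 Preliminaries

Logarithms are base 2, $[K]=\{1,\dots,K\}$, $U_S$ is the uniform distribution on $S$, and $\mathrm{SD}$ is statistical distance. We write $e_c$ for the unit vector with index $c$. Throughout, $\Sigma$ is an alphabet of size $s\ge2$, and $\ell=\log s$.

**Definition 1.** For each $v\in\Sigma^{<n}$, let $\mathcal P_v$ be a nonempty set of distributions on $\Sigma$, called *dice*. A *strategy* selects $P_v\in\mathcal P_v$ for every $v$. It generates $\mathbf r\in\Sigma^n$ by drawing the symbol after prefix $v$ from $P_v$. The family $\mathcal R$ of all distributions so generated is a *sequential source* over $\Sigma$.

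When all the $\mathcal P_v$ equal one set $\mathcal P$, this is the *generalized SV source* $\mathcal{GSV}(\mathcal P,n)$. We write $\mathcal R^k$ for $k$ consecutive *runs* of $\mathcal R$. Given the earlier runs, each run follows some member of $\mathcal R$, which may depend on them.

**Definition 2.** A function $\mathrm{Ext}:\Sigma^n\to[M]$ has *error* $\sup_{R\in\mathcal R}\mathrm{SD}(\mathrm{Ext}(R),U_{[M]})$. A function $\mathrm{Ext}:\Sigma^n\to\{\pm1\}$ has *bias* $\sup_{R\in\mathcal R}|\mathbb E\,\mathrm{Ext}(R)|$.

**Definition 3.** An *encryption scheme* for $K$ messages with error $\delta$ assigns to each key $\mathbf r\in\Sigma^n$ an injective map $\mathrm{Enc}_{\mathbf r}:[K]\to\mathcal C$, such that $\mathrm{SD}(\mathrm{Enc}_R(x),\mathrm{Enc}_R(x'))\le\delta$ for all $x,x'$ and all $R\in\mathcal R$.

**Definition 4.** A *$T$-party sharing scheme* with error $\delta$ consists of functions $\mathrm{Share}_j(x,\mathbf r)$, $j\in[T]$, whose values together determine $x$, such that $\mathrm{SD}(\mathrm{Share}_j(x,R),\mathrm{Share}_j(x',R))\le\delta$ for all $j,x,x'$ and all $R\in\mathcal R$.

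**Definition 5** ([DY15]). $\mathcal R$ is *$(t,\delta)$-expressive* if, whenever $f$ and $g$ disagree on at least a $2^{-t}$ fraction of $\Sigma^n$, some $R\in\mathcal R$ has $\mathrm{SD}(f(R),g(R))\ge\delta$.

Since $\Sigma^n$ is finite, we take all ranges to be finite.

## 3 From Hashing to Approximate Martingales

Given vectors $D_v$ indexed by prefixes and a random key $\mathbf r$, we write $D_t=D_{r_1\dots r_t}$ and $\Delta_t=D_{t+1}-D_t$.

**Lemma 1.** *Let $\mathcal R$ be sequential, and let $y:\Sigma^n\to[-\alpha,1]^{\mathcal C}$ satisfy $\|y(\mathbf r)\|_1\le B$ for all $\mathbf r$ and $\|\mathbb E\,y(R)\|_1\le\eta$ for all $R\in\mathcal R$. Then there are vectors $D_v\in[-\alpha,1]^{\mathcal C}$, for $v\in\Sigma^{\le n}$, such that:*

(a) *$D_{\mathbf r}=y(\mathbf r)$ for $\mathbf r\in\Sigma^n$, and $\|D_0\|_\infty\le\eta$.*

(b) *$\|D_v\|_1\le2B$ for all $v$.*

(c) *Let $u_t(c)$ be elements of a normed space, determined by $r_1,\dots,r_t$, with $\sum_c\|u_t(c)\|\le\Lambda$ always. Then under every strategy,*
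$$\Big\|\,\mathbb E\sum_{t<n}\sum_{c\in\mathcal C}\Delta_t(c)\,u_t(c)\Big\|\le\Lambda\eta .$$

*Proof.* Let $\mathcal Z_v$ be the closure of the set of values of $\mathbb E\,y$ that strategies attain when started from prefix $v$. Every $z\in\mathcal Z_v$ lies in $[-\alpha,1]^{\mathcal C}$ and has $\|z\|_1\le B$. For $h\in\{\pm1\}^{\mathcal C}$ define
$$V_v(h)=\max_{z\in\mathcal Z_v}\langle h,z\rangle,\qquad D_v=\mathbb E_h[\,V_v(h)\,h\,],$$
where the expectation is over uniform $h$. Strategies below different children of $v$ can be chosen independently, so
$$V_v(h)\ge\sum_aP(a)V_{va}(h)\qquad\text{for all }P\in\mathcal P_v. \tag{1}$$
Changing $h(c)$ from $-1$ to $1$ changes $\langle h,z\rangle$ by $2z(c)$, and hence changes $V_v(h)$ by an amount in $[-2\alpha,2]$. Since $D_v(c)$ is half the average of this change, $D_v(c)\in[-\alpha,1]$.

(a) For a full key, $V_{\mathbf r}(h)=\langle h,y(\mathbf r)\rangle$, so $D_{\mathbf r}=y(\mathbf r)$. For the empty prefix, $|V_v(h)|\le\eta$ for all $h$.

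(b) Let $z_h$ attain $V_v(h)$, and let $h^c$ be $h$ with coordinate $c$ flipped. Then $V_v(h)-V_v(h^c)\le\langle h-h^c,z_h\rangle\le2|z_h(c)|$. By the symmetry between $h$ and $h^c$,
$$|D_v(c)|\le\tfrac12\,\mathbb E_h|V_v(h)-V_v(h^c)|=\mathbb E_h\big(V_v(h)-V_v(h^c)\big)_+\le2\,\mathbb E_h|z_h(c)|.$$
Summing over $c$ gives (b).

(c) Fix a strategy. Put $d_v=\sum_aP_v(a)D_{va}-D_v$ and $\bar V_v=\mathbb E_hV_v(h)$. We have $d_v=-\mathbb E_h[g(h)h]$, where $g=V_v-\sum_aP_v(a)V_{va}$ is nonnegative by (1). Hence
$$\|d_v\|_\infty\le\mathbb E_h\,g(h)=\bar V_v-\sum_aP_v(a)\bar V_{va}.$$
Along a random key, these bounds telescope in expectation. As $\bar V$ is at most $\eta$ at the empty prefix and is $0$ at full keys, $\mathbb E\sum_{t<n}\|d_{r_1\dots r_t}\|_\infty\le\eta$. Finally, conditioned on a prefix $v$ of length $t$, the $t$-th term in (c) has expectation $\sum_cd_v(c)u_t(c)$, whose norm is at most $\Lambda\|d_v\|_\infty$. □

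*Remark 1.* The vector $D_v$ is a Boolean analogue of the Steiner point of $\mathcal Z_v$. Charging its movement to the decrease in mean width is an idea from nested convex body chasing [BKL⁺20].

## 4 Encryption Implies Extraction

**Theorem 1.** *Suppose a sequential source over $\Sigma$ admits an encryption scheme for $K$ messages with error $\delta$. Then for every $M\ge2$ it has an extractor $\mathrm{Ext}:\Sigma^n\to[M]$ with error at most*
$$6\Big(\frac{\ell M}{K}\Big)^{1/3}+6sK\delta .$$

We first isolate the rounding step.

**Lemma 2.** *Let $\lambda\in\mathbb R^M$ be a probability vector, $A$ a finite set, and $w_a\in\mathbb R^A$ for $a\in\Sigma$. There is a map $\mathrm{lab}:A\to\mathrm{supp}(\lambda)$ such that for all $a$,*
$$\Big\|\sum_{c\in A}w_a(c)\,(e_{\mathrm{lab}(c)}-\lambda)\Big\|_2^2\le6\ell\,\|w_a\|_2^2 .$$

*Proof.* Draw the labels independently from $\lambda$, and let $F_a$ be the norm on the left. The summands are independent and have mean zero, so $\mathbb EF_a^2\le\|w_a\|_2^2$. Changing the label of $c$ changes $F_a$ by at most $\sqrt2|w_a(c)|$. The bounded differences inequality [McD89] gives $\Pr[F_a>(1+x)\|w_a\|_2]\le e^{-x^2}$. Take $x=\sqrt{\ln2s}$ and a union bound over $a$, and note that $(1+x)^2\le4\ln2s\le6\ell$. □

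*Proof of Theorem 1.* Let $\kappa=(\ell M/K)^{1/3}$ and $\theta=1/(\kappa K)$. We may assume $\kappa<1/6$ and $6sK\delta<1$. Then
$$\ell M\theta=\kappa^2,\qquad 6/K<\theta<1/72,\qquad\delta<1/(12K).$$
Apply Lemma 1, with $\alpha=1/K$, $B=2$ and $\eta=2\delta$, to
$$y(\mathbf r)=e_{\mathrm{Enc}_{\mathbf r}(1)}-\frac1K\sum_{x\in[K]}e_{\mathrm{Enc}_{\mathbf r}(x)} .$$
By injectivity, $y(\mathbf r)$ equals $1-1/K$ at $c^*=\mathrm{Enc}_{\mathbf r}(1)$, and equals $0$ or $-1/K$ elsewhere.

**The extractor.** After $t$ symbols the extractor holds a set $H_t\subseteq\mathcal C$, a label $\mathrm{lab}(c)\in[M]$ for each $c\in H_t$, and a vector $X_t\in\mathbb R^M$. It maintains
$$D_t(c)>1/K\ \text{ for }c\in H_t,\qquad D_t(c)\le\theta\ \text{ for }c\notin H_t. \tag{2}$$
Initially $H_0=\emptyset$ and $X_0=(1/M,\dots,1/M)$. Then (2) holds by Lemma 1(a). For a probability vector $\lambda\in\mathbb R^M$, put
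$$Y_t(\lambda)=\lambda+\sum_{c\in H_t}D_t(c)\,(e_{\mathrm{lab}(c)}-\lambda).$$
Informally, $X_t$ is the output distribution we are aiming for, and $Y_t(\lambda)$ is what we expect to get if future labels are drawn from $\lambda$.

The coefficient of $\lambda$ in $Y_t(\lambda)$ is $\rho_t=1-\sum_{c\in H_t}D_t(c)$. Let $\lambda_t$ minimize $\|X_t-Y_t(\lambda)\|_2$, taking $\lambda_t=e_1$ if $\rho_t=0$. Let $\xi_t=X_t-Y_t(\lambda_t)$, so that $\xi_0=0$. At a prefix $v$ of length $t<n$, the extractor proceeds as follows, breaking all ties by a fixed rule.

1. Let $A_t=\{c\notin H_t: D_{va}(c)>\theta\text{ for some }a\in\Sigma\}$. For $c\in A_t$ and $a\in\Sigma$, set
$$w_a(c)=\begin{cases}-D_v(c),&\text{if }D_{va}(c)>\theta;\\ D_{va}(c)-D_v(c),&\text{otherwise.}\end{cases}$$
Label $A_t$ by Lemma 2, using $\lambda_t$ and these vectors. Write $u_t(c)=e_{\mathrm{lab}(c)}-\lambda_t$ for $c\in H_t\cup A_t$.
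2. Read $r_{t+1}$. *Promote* each $c\in A_t$ with $D_{t+1}(c)>\theta$, and *release* each $c\in H_t$ with $D_{t+1}(c)\le1/K$. Obtain $H_{t+1}$ by adding the promoted elements to $H_t$ and removing the released ones. Erase all labels outside $H_{t+1}$.
3. Set
$$X_{t+1}=X_t+\sum_{c\in H_t\cup A_t}\Delta_t(c)\,u_t(c)-\sum_{c\text{ released}}D_{t+1}(c)\,u_t(c). \tag{3}$$

Step 2 preserves (2). In particular $H_n=\{c^*\}$, and we define $\mathrm{Ext}(\mathbf r)=\mathrm{lab}(c^*)$. By Lemma 1(b) and (2),
$$|H_t|\le4K,\qquad|H_t\cup A_t|\le4K+4s/\theta\le3sK. \tag{4}$$

**Analysis.** Fix a strategy. Let $J$ be the total number of promotions, so that there are $J-1$ releases. Let $w^{(t)}$ be the vector $w_{r_{t+1}}$ of step $t$.

*Claim 1.* $\mathbb EJ\le2/\theta$.

*Proof.* This is an upcrossing argument. Let $S_t=\sum_{c\in H_t}(D_t(c)-1/K)$, so $S_0=0$ and $S_n\le1$. A promotion adds a term larger than $\theta-1/K$, and a release removes a nonpositive term. Therefore
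$$1\ge\sum_t\sum_{c\in H_t}\Delta_t(c)+(\theta-1/K)J .$$
By Lemma 1(c) with $\Lambda=4K$, we get $\frac56\theta\,\mathbb EJ\le1+8K\delta\le\frac53$. □

*Claim 2.* $\mathbb E\sum_t\|w^{(t)}\|_2^2\le7\theta$.

*Proof.* A promoted $c$ contributes $D_t(c)^2\le\theta^2$. By Claim 1, promotions contribute at most $2\theta$ in expectation. Any other $c\in A_t$ contributes $\Delta_t(c)^2$, and has both $D_t(c)$ and $D_{t+1}(c)$ in $[-\theta,\theta]$.

Let $\phi(x)=x^2$ for $|x|\le\theta$, and $\phi(x)=2\theta|x|-\theta^2$ otherwise. This function is convex and differentiable, with $0\le\phi(x)\le2\theta|x|$ and $|\phi'(x)|\le2|x|$. The quantity
$$\phi(D_{t+1}(c))-\phi(D_t(c))-\phi'(D_t(c))\Delta_t(c)$$
is nonnegative for every $c$, and equals $\Delta_t(c)^2$ for unpromoted $c\in A_t$. Sum it over all $t$ and $c$. The first two terms telescope to at most $2\theta\|D_n\|_1\le4\theta$. Since $\sum_c|\phi'(D_t(c))|\le8$, Lemma 1(c) bounds the expected contribution of the last term by $16\delta\le\theta$. □

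*Claim 3.* $\mathbb E\|\xi_n\|_2^2\le42\,\ell\theta$.

*Proof.* By the definition of $Y_t$,
$$Y_{t+1}(\lambda_t)-Y_t(\lambda_t)=\sum_{c\in H_t}\Delta_t(c)u_t(c)-\sum_{c\text{ released}}D_{t+1}(c)u_t(c)+\sum_{c\text{ promoted}}D_{t+1}(c)u_t(c).$$
Subtracting this from (3) gives
$$X_{t+1}-Y_{t+1}(\lambda_t)=\xi_t+\zeta_t,\qquad\text{where }\ \zeta_t=\sum_{c\in A_t}w^{(t)}(c)\,u_t(c).$$

We show that $\zeta_t$ is orthogonal to $\xi_t$. For $j\in\mathrm{supp}(\lambda_t)$, the vector $\lambda_t+x(e_j-\lambda_t)$ is a probability vector for all small $x$ of either sign. Minimality of $\lambda_t$ then gives $\rho_t\langle\xi_t,e_j-\lambda_t\rangle=0$. If $\rho_t=0$, then $e_j-\lambda_t=0$ by our convention. In both cases $\langle\xi_t,e_j-\lambda_t\rangle=0$. All labels of $A_t$ lie in $\mathrm{supp}(\lambda_t)$, so $\langle\xi_t,\zeta_t\rangle=0$.

By minimality of $\lambda_{t+1}$ and Lemma 2,
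$$\|\xi_{t+1}\|_2^2\le\|\xi_t+\zeta_t\|_2^2\le\|\xi_t\|_2^2+6\ell\,\|w^{(t)}\|_2^2 .$$
Now sum over $t$ and apply Claim 2. □

To finish, note that $Y_n(\lambda_n)=(1-1/K)\,e_{\mathrm{Ext}(\mathbf r)}+\lambda_n/K$. Hence
$$\mathbb E\,\|X_n-e_{\mathrm{Ext}(\mathbf r)}\|_1\le\sqrt{M\,\mathbb E\|\xi_n\|_2^2}+2/K\le\sqrt{42}\,\kappa+2/K .$$
The vectors $u_t(c)$ are fixed before $r_{t+1}$ is read, and have $\ell_1$ norm at most 2. A released $c$ has $|D_{t+1}(c)|\le1/K$. So (3), (4) and Lemma 1(c) give
$$\|\mathbb EX_n-X_0\|_1\le12sK\delta+2(\mathbb EJ-1)/K .$$
Adding the two bounds and using $\mathbb EJ/K\le2\kappa$, we obtain
$$\mathrm{SD}(\mathrm{Ext}(R),U_{[M]})\le\big(\tfrac12\sqrt{42}+2\big)\kappa+6sK\delta\le6\kappa+6sK\delta .\qquad\square$$

A scheme stays secure when restricted to fewer messages, so we may optimize $K$.

**Corollary 1.** *Suppose a sequential source over $\Sigma$ allows encrypting $b$ bits with error $\delta$.*

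(a) *If $0<\varepsilon<1$ and $1\le m\le b-\log\ell-3\log(1/\varepsilon)-8$, then $m$ bits can be extracted with error $\varepsilon+O(s\ell\,2^m\delta/\varepsilon^3)$.*

(b) *One bit can be extracted with bias $O\big((\ell/2^b)^{1/3}+(s\ell\delta)^{1/4}\big)$.*

*Proof.* For (a), take $K=\lceil216\,\ell\,2^m/\varepsilon^3\rceil\le2^b$. For (b), we may assume $s\ell\delta<1$, and take $K=\min\{2^b,\lceil\ell^{1/4}(s\delta)^{-3/4}\rceil\}$, or $K=2^b$ if $\delta=0$. □

## 5 One-Bit Privacy Implies Extraction from Few Runs

Encrypting one bit cannot give a nearly unbiased bit from a single run. For example, a uniform element of $\mathbb Z_3$ is a perfect one-time pad, but every bit computed from it has bias at least $1/3$. We show that a number of runs independent of $n$ is enough.

**Definition 6.** Functions $f_1,g_1,\dots,f_T,g_T$ on $\Sigma^n$ form a *$(T,\tau,\delta)$-hiding family* for $\mathcal R$, where $\tau>0$, if every $R\in\mathcal R$ satisfies $\mathrm{SD}(f_j(R),g_j(R))\le\delta$ for all $j$, and $\Pr_{\mathbf r\leftarrow R}[\exists j: f_j(\mathbf r)\ne g_j(\mathbf r)]\ge\tau$.

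Bit encryption gives a $(1,1,\delta)$-hiding family, and $T$-party sharing of a bit gives a $(T,1,\delta)$-hiding family. The weak commitments of [DY15] give a $(1,\frac12,\delta)$-hiding family, provided weak binding holds under every $R\in\mathcal R$.

**Theorem 2.** *Let a sequential source $\mathcal R$ over $\Sigma$ have a $(T,\tau,\delta)$-hiding family. Put $\nu=\tau/(2^{15}Ts^4)$, and suppose $T\delta\le\nu$. Then there is $F:\Sigma^n\to[-1,1]$ such that for every $R\in\mathcal R$,*
$$|\mathbb EF(R)|\le T\delta/2\qquad\text{and}\qquad\mathbb E[F(R)^2]\ge\nu .$$

*Proof.* Make the ranges for different $j$ disjoint. Apply Lemma 1 to $y=\sum_j(e_{f_j}-e_{g_j})$, with $\alpha=1$, $B=2T$ and $\eta=2T\delta$.

For each $v$ there is a vector $u_v\in\mathbb R^{\mathcal C}$ with $\|u_v\|_1\le\frac12$ and
$$|\langle u_v,D_{va}-D_v\rangle|\ge\frac{\|D_{va}-D_v\|_\infty}{4s^2}\qquad\text{for all }a\in\Sigma. \tag{5}$$
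To see this, let $c_a$ be a coordinate of largest absolute value in $D_{va}-D_v$. Take $u_v=\sum_ax_ae_{c_a}$, with the $x_a$ independent and uniform in $[-\frac1{2s},\frac1{2s}]$. Given the other coefficients, the values of $x_a$ that violate (5) for $a$ lie in an interval of length $1/(2s^2)$. So each of the $s$ conditions fails with probability at most $1/(2s)$.

Let $\psi_t=\langle u_{r_1\dots r_t},\Delta_t\rangle\in[-1,1]$ and $X_t=\sum_{i<t}\psi_i$. Let $\sigma$ be the first $t$ with $|X_t|>1$, or $n$ if there is none. Define $F=X_\sigma/2\in[-1,1]$. Lemma 1(c) gives $|\mathbb EF|\le\eta/4=T\delta/2$.

Now fix a strategy. If $\Pr[|X_\sigma|>1]\ge\tau/2$, then $\mathbb EF^2\ge\tau/8\ge\nu$. Otherwise, with probability at least $\tau/2$ we have $\sigma=n$ and $D_n$ has a coordinate equal to 1. Let
$$\Phi(D)=\sum_c\big(D(c)-\tfrac12\big)_+^2 .$$
Then $\Phi(D_0)=0$ and $\mathbb E\,\Phi(D_\sigma)\ge\tau/8$. By Lemma 1(b), at most $16T$ coordinates exceed $\frac12$ in $D_t$ or in $D_{t+1}$, so
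$$\Phi(D_{t+1})-\Phi(D_t)\le\langle\nabla\Phi(D_t),\Delta_t\rangle+16T\|\Delta_t\|_\infty^2 .$$
Also $\|\nabla\Phi(D_t)\|_1\le\|D_t\|_1\le4T$, since the coordinates of $D_t$ are at most 1. Summing over $t<\sigma$, and using Lemma 1(c) and (5),
$$\tau/8\le8T^2\delta+2^8Ts^4\,\mathbb E\sum_{t<\sigma}\psi_t^2 .$$
As $8T^2\delta\le\tau/16$, this gives $\mathbb E\sum_{t<\sigma}\psi_t^2\ge8\nu$.

Finally, $X_\sigma^2=\sum_{t<\sigma}(\psi_t^2+2X_t\psi_t)$, and $|X_t|\le1$ for $t<\sigma$. Lemma 1(c) with $\Lambda=1$ yields $\mathbb EX_\sigma^2\ge8\nu-2T\delta\ge4\nu$. □

The next proof uses a variant of the multiplicative update of [BBEG17].

**Theorem 3.** *Let a sequential source $\mathcal R$ over $\Sigma$ have a $(T,\tau,\delta)$-hiding family, and let $\nu=\tau/(2^{15}Ts^4)$. For every $k$, the source $\mathcal R^k$ has a one-bit extractor with bias at most*
$$e^{-k\nu/72}+18T\delta/\nu .$$

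*Proof.* Put $\beta=T\delta/2$. We may assume $\beta\le\nu/36$, so Theorem 2 provides $F$. Let $F_i$ be its value on the $i$-th run. Set $q_0=0$ and
$$q_i=q_{i-1}+\tfrac12(1-q_{i-1}^2)F_i ,$$
and output the sign of $q_k$, with $\mathrm{sign}(0)=1$. Each step has size at most $1-|q_{i-1}|$, so $q_i\in[-1,1]$.

Let $\Psi_i=\sqrt{1-q_i^2}$, and abbreviate $q=q_{i-1}$. Expanding gives
$$\Psi_i=\Psi_{i-1}\sqrt{1+z},\qquad z=-qF_i-\tfrac14(1-q^2)F_i^2\in[-1,1].$$
On this range $\sqrt{1+z}\le1+z/2-z^2/12$. If $q^2\le\frac12$, then $(1-q^2)F_i^2/8\ge F_i^2/16$. If $q^2>\frac12$, then $|z|\ge(2^{-1/2}-\frac18)|F_i|$, so $z^2\ge F_i^2/3$. In either case
$$\sqrt{1+z}\le1-qF_i/2-F_i^2/36 .$$
Given the earlier runs, the right side has expectation at most $1+\beta/2-\nu/36\le1-\nu/72$. Hence $\mathbb E\Psi_i\le(1-\nu/72)^i$, and
$$|\mathbb Eq_k|\le\frac\beta2\sum_{i<k}\mathbb E\Psi_i^2\le\frac\beta2\sum_{i<k}\mathbb E\Psi_i\le\frac{36\beta}\nu .$$
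The theorem follows because $|\mathrm{sign}(q_k)-q_k|=1-|q_k|\le\Psi_k$. □

Dodis and Yao showed that $(0,\delta)$-expressivity rules out extraction. For generalized SV sources we obtain a converse.

**Corollary 2.** *Let $\mathcal P$ be a nonempty set of dice on $\Sigma$. Let $\beta^*$ be the infimum of the bias of one-bit extractors for $\mathcal{GSV}(\mathcal P,n)$, over all $n$. If $\beta^*>0$, then for every $n$:*

(a) *$\mathcal{GSV}(\mathcal P,n)$ is $(0,\,2^{-20}\beta^*/s^4)$-expressive;*

(b) *it admits no $T$-party sharing of a bit with error $2^{-20}\beta^*/(T^2s^4)$.*

*Proof.* We have $\mathcal{GSV}(\mathcal P,n)^k=\mathcal{GSV}(\mathcal P,kn)$. Letting $k\to\infty$ in Theorem 3, a $(T,1,\delta)$-hiding family forces $\beta^*\le18\cdot2^{15}T^2s^4\delta$. A violation of (a) or (b) would therefore give $\beta^*\le\frac{18}{32}\beta^*$. □

*Remark 2.* If $\beta^*=0$, the one-time pad gives encryption and sharing with vanishing error. So for each fixed $\mathcal P$ and $T\ge2$, bit encryption, $T$-party sharing of a bit and bit extraction with vanishing error are equivalent. For finite $\mathcal P$, [BBEG17, Theorem 1] says that $\beta^*=0$ exactly when every nonempty subset of the dice admits a nonzero function, on the union of their supports, that has mean zero under each of them. This criterion thus also characterizes encryption and secret sharing.

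## 6 On the Limits of Extraction from Privacy

We first show that the number of runs in Theorem 3 must be polynomial in $s$. We use the equal-marginals source of [DS02,BD07].

**Theorem 4.** *For every integer $g\ge1$ there is a source $\mathcal R$, with $n=1$ and $s=g^2(g^2+1)$, that allows perfect bit encryption, such that every one-bit extractor for $\mathcal R^k$ has bias at least $1-2k/g$.*

*Proof.* Let $\Sigma$ consist of the ordered pairs $(i,j)$ of distinct elements of $[g^2+1]$. The dice are the distributions under which $i$ and $j$ have the same marginal. Encrypting the two messages as $i$ and $j$ is perfectly secure.

Fix an extractor. For $v\in\Sigma^{\le k}$, let $V_v$ and $V'_v$ be the largest expectations of $\mathrm{Ext}$ and of $-\mathrm{Ext}$, respectively, attainable from $v$. Suppose $|v|<k$, and give the edge $(i,j)$ the length $V_v-V_{v(i,j)}\le2$. The uniform distribution on the edges of a directed cycle is a die, so no cycle has negative length. Shortest-path distances $\pi$ from a fixed vertex therefore satisfy
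$$\pi(j)-\pi(i)\le V_v-V_{v(i,j)}\le2\qquad\text{for all }i\ne j .$$
Define $\pi'$ from $V'$ in the same way.

The $g^2+1$ points $(\pi(i),\pi'(i))$ lie in a square of side 2, so two of them are within $2/g$ in both coordinates. Appending the corresponding symbol to $v$ increases each of $V$ and $V'$ by at most $2/g$. Starting from the empty prefix and repeating this $k$ times, we reach a full key, where $\max(V,V')=1$. At the empty prefix, $\max(V,V')$ is the bias. □

Next we show that Theorem 1 has no analogue for secret sharing. We adapt the construction of [Agg26], using a waiting time in place of its uniform pad.

**Theorem 5.** *For every odd $K\ge3$ and every $\delta\in(0,1)$, there is a sequential source with $s=4$ that allows two-party sharing of secrets in $\mathbb Z_K$ with error $\delta$, and on which every one-bit extractor has bias at least $1/40$.*

*Proof.* Let $\Sigma=\{0,1,2,3\}$. Choose $p\le\delta/K$ with $1/p$ a multiple of 8, and let $n=\lceil\ln(2/\delta)/p\rceil$. After an all-zero prefix the two dice are
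$$(1-p,\ 0,\ 0,\ p)\qquad\text{and}\qquad(1-2p,\ p,\ p,\ 0).$$
After any other prefix the source outputs 0.

**Sharing.** Suppose the first nonzero symbol of the key is $a$, at position $t$. Party $j\in\{1,2\}$ receives $(\textsf{masked},\,x+jt\bmod K)$ if $a\in\{j,3\}$, and $(\textsf{clear},\,t\bmod K)$ otherwise. On the all-zero key both parties receive $(\textsf{open},x)$. The two shares determine $x$. In particular, if both are masked, then $x=2(x+t)-(x+2t)$.

Fix a strategy, and let $\pi_t$ be the probability that the first $t-1$ symbols are zero. Both dice give the set $\{j,3\}$ probability $p$. So the probability that share $j$ is masked and $t\equiv i\pmod K$ equals
$$\mu_i=p\sum_{t\le n,\ t\equiv i}\pi_t .$$
As $\pi_t$ is nonincreasing, $\mu_1\ge\dots\ge\mu_K\ge\mu_1-p$. Since $j$ is invertible modulo $K$, changing $x$ only permutes these probabilities among the masked values. Clear shares do not depend on $x$. The error is therefore at most $Kp/2+(1-p)^n\le\delta$.

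**Non-extractability.** Let $\mathrm{Ext}$ have bias $\beta<1/2$, and put $\chi_t^a=\mathrm{Ext}(0^{t-1}a\,0^{n-t})$. Let $V_t^+$ and $V_t^-$ be the largest and smallest expectations of $\mathrm{Ext}$ attainable from the prefix $0^{t-1}$. Then $V_t^\pm$ is the maximum, respectively the minimum, of
$$p\chi_t^3+(1-p)V_{t+1}^\pm\qquad\text{and}\qquad p(\chi_t^1+\chi_t^2)+(1-2p)V_{t+1}^\pm .$$
In particular $|V_t^\pm-V_{t+1}^\pm|\le4p$. So for $t\le1/(8p)$, both $V_{t+1}^+$ and $-V_{t+1}^-$ are at most $\beta+\frac12$.

Let $W_t=V_t^+-V_t^-\ge0$. The integer $\chi_t^1+\chi_t^2-\chi_t^3$ is odd. If it is positive, use the second die to bound $V_t^+$ from below and the first to bound $V_t^-$ from above. This gives $W_t\ge p(1-V_{t+1}^+)+(1-p)W_{t+1}$. If it is negative, the opposite choice gives $W_t\ge p(1+V_{t+1}^-)+(1-p)W_{t+1}$. Hence
$$2\beta\ge W_1\ge\sum_{t=1}^{1/(8p)}(1-p)^{t-1}p\,\big(\tfrac12-\beta\big)\ge\tfrac7{64}\big(\tfrac12-\beta\big),$$
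and $\beta\ge7/270>1/40$. □

## 7 Comparing Arbitrary and Sequential Sources

Table 1 summarizes the picture. In it, "extraction" means one bit of a fixed small constant bias, and the schemes have sufficiently small constant error.

| Primitive | Arbitrary source of $N$-bit keys | Sequential source, constant block length |
|---|---|---|
| Encryption of $b$ bits | Implies extraction only from $b\approx\log N$ [BD07] | Implies extraction from constant $b$ (Theorem 1) |
| Encryption of one bit | Weak extraction [DY15]; extraction may need $2^{\Omega(N)}$ runs (Theorem 4) | Extraction from $O(1)$ runs (Theorem 3) |
| Two-party sharing of long secrets | Does not imply extraction [Agg26] | One run may not suffice for $\ell=2$ (Theorem 5); $O(1)$ runs suffice (Theorem 3) |

**Table 1.** What privacy implies about extraction.

Two questions remain open. First, we do not know whether the factor $sK$ multiplying $\delta$ in Theorem 1 can be removed. Second, Definition 1 requires the available dice to be determined by the output so far. The Bias-Control Limited source [Dod01] has an intervention budget that cannot be read off its output, and we do not know whether our theorems extend to sources with a bounded hidden state of this kind.
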